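\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A short convergence proof for unrestricted\\
Douglas-Rachford algorithms in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barshad, Gibali and Reich proved three weak convergence theorems for
unrestricted Douglas-Rachford (DR) algorithms for the convex feasibility
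problem in Hilbert space. We prove all three from first principles. When the
feasible set has an interior point, a single classical bound on the length of
an orbit is enough for both of their DR algorithms. Applied to infinite orbits
it gives convergence, and applied to closed orbits it shows that the limit is
feasible. This argument needs no averaged operators, no demiclosedness
principle and no weak topology. It also proves more: the convergence is strong,
and the sets need not be chosen quasi-periodically. The remaining assertions
follow from Opial's inequality, which takes two lines to prove, and the
triangle inequality.
\end{abstract}

\section{Preliminaries}\label{sec1}

Let $\HH$ be a real Hilbert space and let $\mathbb{N}=\{0,1,2,\dots\}$. We write
$Id$ for the identity, $\Fix(T)$ for the set of fixed points of an operator $T$,
and $\rightharpoonup$ for weak convergence. A \emph{weak cluster point} of a
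sequence is the weak limit of one of its subsequences.

Our proofs take only two facts about $\HH$ for granted. First, a bounded
sequence has a weak cluster point, and it converges weakly if it has only one.
Second, the metric projection $P_D$ onto a nonempty, closed and convex set $D$
exists and satisfies
\begin{equation}\label{eq:proj}
\langle x-P_Dx,\,P_Dx-d\rangle\ge0\qquad\text{for all }x\in\HH,\ d\in D.
\end{equation}

\begin{definition}
An operator $T:\HH\to\HH$ is
\begin{enumerate}
\item \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in\HH$;
\item \emph{strongly nonexpansive} if it is nonexpansive and
$(u_n-v_n)-(Tu_n-Tv_n)\to0$ whenever $\{u_n-v_n\}_{n=0}^\infty$ is bounded and
$\|u_n-v_n\|-\|Tu_n-Tv_n\|\to0$;
\item \emph{weakly regular} if $u_n\rightharpoonup v$ and $Tu_n-u_n\to0$
together imply $Tv=v$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:refl}
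The \emph{reflection} $\RR_D:=2P_D-Id$ has $\Fix(\RR_D)=D$. It is nonexpansive,
since for $p=P_Dx$ and $q=P_Dy$ inequality \eqref{eq:proj} gives
\[
\|x-y\|^2-\|\RR_Dx-\RR_Dy\|^2=4\langle x-p,p-q\rangle+4\langle y-q,q-p\rangle\ge0.
\]
\end{remark}

\begin{definition}
For a positive integer $M$, a mapping $h$ with domain $\mathbb{N}$ is
\emph{$M$-quasi-periodic} if it takes all of its values on every set of $M$
consecutive natural numbers.
\end{definition}

\section{Introduction}\label{sec2}

Given nonempty, closed and convex sets $C_1,\dots,C_m\subset\HH$, the
\emph{convex feasibility problem} asks for a point of
\[
C:=\cap_{i=1}^mC_i .
\]
For two sets, the DR algorithm \cite{DR,LM} repeatedly averages the current
point with its image under two reflections. Borwein and Tam \cite{BT} handled
more sets by cycling through pairs. Censor and Mansour \cite{CM} allowed $r$
reflections before each averaging, and Arag\'on Artacho, Censor and Gibali
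\cite{ACG} used the resulting operators cyclically. Barshad, Gibali and Reich
\cite{BGR} then replaced the cyclic order by a general one, as follows.

\begin{definition}\label{def:alg}
Fix an integer $r>1$ and a mapping $f$ of $\mathbb{N}$ onto $\{1,\dots,m\}$.
For $n\in\mathbb{N}$, the $n$th \emph{block} is the $r$-tuple
\[
\BB_n:=\bigl(C_{f((r-1)n)},\,C_{f((r-1)n+1)},\,\dots,\,C_{f((r-1)(n+1))}\bigr).
\]
Its \emph{composite reflection} and its \emph{$r$-set DR operator} are
\[
\VV_n:=\RR_{C_{f((r-1)(n+1))}}\cdots\RR_{C_{f((r-1)n)}}
\qquad\text{and}\qquad S_n:=2^{-1}(Id+\VV_n).
\]
Choose $j_f$ with $f(\{1,\dots,j_f\})=\{1,\dots,m\}$ and put
$Q:=S_{j_f}\cdots S_0$. Starting from arbitrary $x_0,y_0\in\HH$, the two
\emph{unrestricted DR algorithms} are
\[
x_{n+1}:=S_nx_n\qquad\text{and}\qquad y_{n+1}:=Qy_n .
\]
\end{definition}

\begin{remark}\label{rem:basic}
By Remark \ref{rem:refl}, the operators $\RR_{C_i}$, $\VV_n$, $S_n$ and $Q$ are
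nonexpansive and fix every point of $C$. The blocks $\BB_0,\dots,\BB_{j_f}$
contain $C_{f(l)}$ for $0\le l\le(r-1)(j_f+1)$, so every $C_i$ occurs in one of
them.
\end{remark}

The existing proofs, in \cite[Theorem 3.7]{ACG} for the cyclic operator $Q$ and
in \cite{BGR} in general, draw on four groups of results.
\begin{enumerate}
\item[(a)] The description of $\Fix(S_n)$ when $\inte C\ne\emptyset$
\cite[Corollary 23]{CM}. It is derived from the theory of strictly
quasi-nonexpansive operators \cite[Proposition 2.1.41 and Theorem 2.1.26]{Ceg}.
\item[(b)] The calculus of averaged operators: closure under composition, the
fixed points of a composition, strong nonexpansivity and asymptotic regularity.
\item[(c)] Opial's convergence theorem \cite{Op}, which rests on the
demiclosedness principle, and its extension to sequences of operators
\cite[Theorem 3.6.2]{Ceg}.
\item[(d)] The theorem of Dye and Reich \cite{DyR} on quasi-periodic products.
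Its proof in \cite{BGR} uses five lemmata. It extracts a recurring word of
length $M$ and then argues by induction along that word.
\end{enumerate}
One can replace (d) by the standard combination of Fej\'er monotonicity and
demiclosedness (compare \cite{BB} and \cite[Chapter 5]{BC}). That route still
establishes weak convergence first and then calls on (a) for feasibility.

We show that none of (a)--(d) is needed to prove that the two algorithms solve
the feasibility problem when $\inte C\neq\emptyset$. In that case the length of
an orbit is at most a constant times the decrease of its squared distance to an
interior point (Lemma \ref{lem:length}). Hence infinite orbits converge and
closed orbits are constant. A fixed point of $S_n$ or of $Q$ is the starting
point of a closed orbit, so the same inequality also locates the limit.

The inequality itself is classical. It underlies the theorem of Raik
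\cite{Raik} on Fej\'er monotone sequences; see also Moreau \cite{Mor},
\cite[Proposition 5.10]{BC} and \cite[Remark 2.16]{AB}. That theorem has long
been used for projection methods \cite{BB}. The closest use for DR methods is
by Censor and Mansour \cite[Theorems 18 and 19]{CM}, who invoke it as a last
step, after weak convergence and feasibility have been obtained from results of
types (a)--(c). Our observation is that the inequality can replace those
earlier steps.

For the assertions in which only weak convergence is claimed, we argue directly
from Opial's inequality \cite[Lemma 1]{Op}. The ideas in that part are due to
Opial and to Browder \cite[Lemma 6]{Br}, together with the usual treatment of
intermittent controls \cite{BB}. There we claim only a shorter arrangement,
which reduces (d) to one displayed estimate.

Section \ref{sec3} states the theorems and compares them with those of
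\cite{BGR}. Section \ref{sec4} contains two lemmata, each with one corollary,
and Section \ref{sec5} deduces the theorems from them.

\section{Main results}\label{sec3}

We keep the notation of Definition \ref{def:alg}. The three theorems carry the
same numbers as their counterparts in \cite{BGR}.

\begin{theorem}\label{thm1}~
\begin{enumerate}
\item Suppose that $S:\HH\to\HH$ is weakly regular,
$\emptyset\ne\Fix(S)\subset C$ and $\|Sx_n-x_n\|\to0$. Then
$\{x_n\}_{n=0}^\infty$ converges weakly to a point of $C$.
\item If $\inte C\ne\emptyset$, then $\{y_n\}_{n=0}^\infty$ converges strongly
to a point of $C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}~
\begin{enumerate}
\item If $C\ne\emptyset$ and $n\mapsto\BB_n$ is $M$-quasi-periodic, then
$\{x_n\}_{n=0}^\infty$ converges weakly to a point of
$\cap_{n=0}^\infty\Fix(S_n)$.
\item If $\inte C\ne\emptyset$ and every $C_i$ occurs in infinitely many blocks
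(as it does when $n\mapsto\BB_n$ is $M$-quasi-periodic), then
$\{x_n\}_{n=0}^\infty$ converges strongly to a point of $C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
Suppose that $\inte C\ne\emptyset$. Let $T_1,\dots,T_k$ be strongly nonexpansive
operators with a common fixed point, and let $h$ be an $M$-quasi-periodic
mapping onto $\{1,\dots,k\}$. Assume one of the following conditions:
\begin{enumerate}
\item $S_n\in\{T_1,\dots,T_k\}$ for all $n\in J$, where $J=\{0,\dots,j_f\}$ or,
more generally, $J\subset\mathbb{N}$ is any set such that every $C_i$ occurs in
some block $\BB_n$ with $n\in J$;
\item $Q\in\{T_1,\dots,T_k\}$.
\end{enumerate}
Then for every $x\in\HH$, the sequence
$\{T_{h(n)}\cdots T_{h(0)}x\}_{n=0}^\infty$ converges weakly to a point of $C$.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item[(a)] In \cite{BGR}, Theorems \ref{thm1}(ii) and \ref{thm2}(ii) assert
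weak convergence only, and the latter assumes quasi-periodicity. For strong
convergence of unrestricted products under bounded regularity hypotheses, see
\cite[Theorem 7.14]{BNP}.

\item[(b)] The arXiv text of \cite{BGR} prints $J=\{1,\dots,j_f\}$ in Theorem
\ref{thm3}(i). For $r=2$ this set satisfies our condition. In general it is a
misprint for $\{0,\dots,j_f\}$, the range that appears in Lemma 4.2 there.
Indeed, take $\HH=\mathbb{R}$, $C_1=(-\infty,0]$, $C_2=\mathbb{R}$, $r=3$,
$f(1)=1$, $f(n)=2$ for $n\ne1$, and $j_f=2$. Then $S_1=S_2=Id$, and with $k=1$,
$T_1=Id$ and $x=1$ the sequence stays at $1\notin C$.

\item[(c)] The convergence in Theorems \ref{thm2}(i) and \ref{thm3} need not be
strong, so no length bound could prove them. Hundal \cite{Hun} found two
intersecting closed convex sets $A,B\subset\ell^2$ whose alternating projections
fail to converge in norm from some starting point. Up to repeated terms, this
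sequence arises in Theorem \ref{thm2}(i) when $r=2$ and the sets run
periodically through $A,\HH,B,\HH$. It arises in Theorem \ref{thm3} when
$C=\HH$ and the operators run periodically through $Id,P_A,P_B$.
\end{enumerate}
\end{remark}

\section{Auxiliary results}\label{sec4}

By an \emph{orbit} we mean a finite or infinite sequence $u_0,u_1,\dots$ with
$u_{n+1}=U_nu_n$, where each $U_n$ is nonexpansive and fixes every point of $C$.
By Remark \ref{rem:basic}, any of the operators $\RR_{C_i}$, $S_l$ and $Q$ may
serve as $U_n$. An orbit $u_0,\dots,u_N$ is \emph{closed} if $u_N=u_0$.

\begin{lemma}\label{lem:length}
Suppose that $C$ contains the closed ball with center $z$ and radius $\rho>0$.
Then every orbit $u_0,\dots,u_N$ satisfies
\begin{equation}\label{eq:length}
2\rho\sum_{n=0}^{N-1}\|u_n-u_{n+1}\|\le\|u_0-z\|^2-\|u_N-z\|^2 .
\end{equation}
In particular, closed orbits are constant and infinite orbits converge strongly.
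\end{lemma}

\begin{proof}
If $\|e\|\le\rho$, then $U_n$ fixes $z+e$, so
$\|u_{n+1}-z-e\|^2\le\|u_n-z-e\|^2$. After expansion this reads
\[
2\langle u_n-u_{n+1},e\rangle\le\|u_n-z\|^2-\|u_{n+1}-z\|^2 .
\]
Maximizing over $e$ and summing over $n$ gives \eqref{eq:length}. For a closed
orbit the right-hand side of \eqref{eq:length} is zero. For an infinite orbit it
is bounded in $N$, so the orbit is a Cauchy sequence.
\end{proof}

\begin{corollary}\label{cor:fix}
If $\inte C\ne\emptyset$, then a fixed point of $S_n$ belongs to every set of
the block $\BB_n$, and a fixed point of $Q$ belongs to $C$.
\end{corollary}

\begin{proof}
If $S_nx=x$, then $\VV_nx=x$, so the $r$ reflections in $\VV_n$ carry $x$ along
a closed orbit. This orbit is constant. Hence each of these reflections fixes
$x$, that is, $x$ belongs to each set of $\BB_n$. If $Qx=x$, then
$S_0,\dots,S_{j_f}$ carry $x$ along a closed orbit, so each of them fixes $x$.
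Since every $C_i$ occurs in one of $\BB_0,\dots,\BB_{j_f}$, we get $x\in C$.
\end{proof}

This is all that Theorems \ref{thm1}(ii) and \ref{thm2}(ii) require. The next
lemma, whose two parts go back to \cite{Op} and \cite{Br}, is used for weak
convergence.

\begin{lemma}\label{lem:opial}
Let $\{u_n\}_{n=0}^\infty$ be a bounded sequence in $\HH$.
\begin{enumerate}
\item If $v$ is a weak cluster point and $w\in\HH$ satisfies
$\limsup_n(\|u_n-w\|-\|u_n-v\|)\le0$, then $w=v$.
\item If $\lim_n\|u_n-v\|$ exists for every weak cluster point $v$, then the
sequence converges weakly.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the identity
\[
\|u_n-w\|^2-\|u_n-v\|^2=\|v-w\|^2+2\langle u_n-v,v-w\rangle ,
\]
the left-hand side has upper limit at most $0$, by the hypothesis and
boundedness. The right-hand side tends to $\|v-w\|^2$ along a subsequence.

(ii) Given two weak cluster points, name them $v$ and $w$ so that
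$\lim_n\|u_n-w\|\le\lim_n\|u_n-v\|$. By (i), they coincide.
\end{proof}

\begin{corollary}\label{cor:weak}
Let $T_1,\dots,T_k$ be nonexpansive with
$F:=\cap_{j=1}^k\Fix(T_j)\ne\emptyset$, and let $h$ be an $M$-quasi-periodic
mapping onto $\{1,\dots,k\}$. If $u_{n+1}=T_{h(n)}u_n$ for all $n$ and
$u_{n+1}-u_n\to0$, then $\{u_n\}_{n=0}^\infty$ converges weakly to a point
of $F$.
\end{corollary}

\begin{proof}
For $c\in F$ the distances $\|u_n-c\|$ are nonincreasing, so they converge and
the sequence is bounded. Let $v$ be a weak cluster point and fix $j$. For each
$n$ choose $l\in\{n,\dots,n+M-1\}$ with $h(l)=j$. Then
$\|u_{l+1}-T_jv\|\le\|u_l-v\|$, and therefore
\[
\|u_n-T_jv\|-\|u_n-v\|\le\|u_n-u_{l+1}\|+\|u_l-u_n\|
\le2\sum_{s=n}^{n+M-1}\|u_{s+1}-u_s\|\to0 .
\]
By Lemma \ref{lem:opial}(i), $T_jv=v$. Thus every weak cluster point lies in
$F$, and Lemma \ref{lem:opial}(ii) applies.
\end{proof}

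\section{Proofs of the main results}\label{sec5}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
(i) The set $C$ is nonempty, and $\|x_n-c\|$ is nonincreasing for each $c\in C$
by Remark \ref{rem:basic}. By weak regularity, every weak cluster point lies in
$\Fix(S)\subset C$. Now apply Lemma \ref{lem:opial}(ii).

(ii) By Lemma \ref{lem:length}, the orbit $\{y_n\}_{n=0}^\infty$ converges
strongly to some $y_*$. Since $Q$ is continuous, $Qy_*=y_*$. By Corollary
\ref{cor:fix}, $y_*\in C$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
(i) For $c\in C$, the parallelogram law gives
\[
\|x_{n+1}-c\|^2+\|x_{n+1}-x_n\|^2
=2^{-1}\bigl(\|x_n-c\|^2+\|\VV_nx_n-c\|^2\bigr)\le\|x_n-c\|^2 .
\]
Summing over $n$ shows that $x_{n+1}-x_n\to0$. Since $\BB_n$ determines $S_n$,
the mapping $n\mapsto S_n$ is $M$-quasi-periodic. Apply Corollary
\ref{cor:weak} to its distinct values $T_1,\dots,T_k$, all of which fix $c$.

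(ii) By Lemma \ref{lem:length}, the orbit $\{x_n\}_{n=0}^\infty$ converges
strongly to some $x_*$. Fix $i$. There are at most $m^r$ different blocks, so
some block $\BB_l$ containing $C_i$ recurs infinitely often. Thus
$x_{n+1}=S_lx_n$ for infinitely many $n$, and $S_lx_*=x_*$ by continuity. By
Corollary \ref{cor:fix}, $x_*\in C_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Put $u_0:=x$ and $u_{n+1}:=T_{h(n)}u_n$, and let $c$ be a common fixed point of
$T_1,\dots,T_k$. The distances $\|u_n-c\|$ are nonincreasing, so they are
bounded and $\|u_n-c\|-\|u_{n+1}-c\|\to0$. For each $j$, apply the definition of
strong nonexpansivity of $T_j$ to the subsequence $\{u_n\}_{h(n)=j}$ and the
constant sequence $c$. It gives $u_n-u_{n+1}\to0$ along that subsequence. As
there are finitely many $j$, we have $u_n-u_{n+1}\to0$. By Corollary
\ref{cor:weak}, the sequence converges weakly to a point $x_*$ fixed by every
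$T_j$. In case (i), $x_*$ is fixed by $S_n$ for all $n\in J$, and in case (ii)
it is fixed by $Q$. In both cases $x_*\in C$ by Corollary \ref{cor:fix}.
\end{proof}

\end{document}
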